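# A Short Proof That Eight Tile-Loop Orders Suffice in an Analytical Model of CNN Data Movement

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The seven tile loops of a convolutional neural network (CNN) layer can be nested in 5040 orders. Li, Xu, Sukumaran-Rajam, Rountev, and Sadayappan showed that, in their analytical model of data movement, eight classes of orders always contain an optimal one. Their proof is a case analysis with a separate cost expression for each class. This paper writes the cost of all 5040 orders as a single three-term formula and reads the theorem off from its monotonicity. The proof holds in the same model, for all problem sizes and tile sizes. We also show that no class can be dropped if an optimal order is required for every fixed choice of problem and tile sizes.

## 1 INTRODUCTION

A CNN layer evaluates

$$Out[n,k,h,w]=\sum_{c,r,s} In[n,c,h+r,w+s]\cdot Ker[k,c,r,s]. \tag{1}$$

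Efficient implementations tile these seven loops, so that the data of one tile fits in cache. The traffic between cache and memory then depends on the tile sizes and on the order of the tile loops. Choosing tile sizes is a non-linear optimization problem, and a direct search would solve one such problem for each of the $7!=5040$ orders.

Li et al. [1] gave an analytical model of this traffic and proved that eight of the problems suffice. This pruning theorem is the basis of their optimizer. Existing arguments for results of this kind fall into two groups.

**Case analysis:** The proof in [1, Sec. 4] considers the seven choices of innermost loop, splits one of them according to the six choices of the next loop, and derives and compares the resulting cost expressions.

**General reuse rules:** Mappers for tensor computations discard loop orders using rules about which loops reuse which arrays [2–6]. These rules are formulated for other models or search spaces. We know of no proof of the eight-class theorem other than the one in [1] (Sec. 6 gives a comparison).

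Our proof divides the traffic by the number of multiply-add operations. After this normalization, all that a loop order does is replace some tile sizes by the corresponding problem sizes in one fixed expression. No such replacement increases the cost, and the eight classes are the orders that make a maximal set of replacements.

**Contributions:** The theorem and the model are due to Li et al. This paper adds the following.

- A closed form for the modeled cost of every order (Lemma 1), and a one-paragraph deduction of the theorem from it (Theorem 2). These two items are the entire proof.
- Examples showing that each class is the exact set of optimal orders for some fixed problem and tile sizes (Proposition 3).
- An extension to strides, dilations, and partial tiles, for a counting version of the model defined in Sec. 5.

## 2 OVERVIEW

The idea is easiest to see for the matrix product $Z[i,j]\mathrel{+}=X[i,k]\,Y[k,j]$, with problem sizes $N_i,N_j,N_k$ and tile sizes $T_i,T_j,T_k$. Within a tile, each element of $X$ serves $T_j$ operations, so $X$ costs $1/T_j$ words per operation. If the innermost tile loop is $j$, the same slice of $X$ stays in cache throughout that loop, and the cost falls to $1/N_j$. The other arrays behave in the same way, except that $Z$ is both read and written. The traffic per operation is therefore

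$$\frac1{a_j}+\frac1{a_i}+\frac2{a_k}, \tag{2}$$

where $a$ is the problem size for the innermost tile loop and the tile size for the other two. The case with $k$ innermost is Eq. 3 of [1].

The CNN differs in two ways. An array can be independent of three loops, so several sizes can be replaced at once. Also, $In$ has a sliding window, which contributes a factor that depends on one further loop. The cost thus depends on two features of the order, which we call its *run* and its *lead*.

## 3 A CLOSED FORM FOR SINGLE-LEVEL TILING

### 3.1 The Cost Model

We recall the model of [1, Sec. 3]. Each index $j\in\{n,k,c,r,s,h,w\}$ has a problem size $N_j$ and a tile size $T_j$, with $1\le T_j\le N_j$. The model is derived for integers with $T_j$ dividing $N_j$, and its expressions are then optimized over the reals. We allow real values, which covers both uses. We write $j$ also for the tile loop of index $j$, and list an order $p$ from outermost to innermost.

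The footprints of one tile are

$$F_{Out}=T_nT_kT_hT_w,\qquad F_{Ker}=T_kT_cT_rT_s,\qquad F_{In}=T_nT_c(T_h+T_r-1)(T_w+T_s-1).$$

Tile sizes are feasible if these sum to at most the cache capacity. Call $h,r,w,s$ the *sliding* loops. The loops $h$ and $r$ are *partners*, as are $w$ and $s$.

For an array $A$, let $y=y_A$ be the innermost tile loop whose index occurs in the subscripts of $A$. Let $O_A$ be the product of $N_j/T_j$ over the loops outside $y$. The volume moved for $A$ is

$$DV_A=O_A\cdot\begin{cases}F_A+(N_y-T_y)\dfrac{F_A}{T_y+T_{y'}-1}&\text{if $A=In$ and $y$ is sliding, with partner $y'$,}\\[2ex] \dfrac{N_y}{T_y}\,F_A&\text{otherwise.}\end{cases} \tag{3}$$

The first line charges for one full footprint and then only for the new data as the window slides. The total cost is $DV=2DV_{Out}+DV_{Ker}+DV_{In}$.[^1]

[^1]: Eq. 3 follows the definitions in [1, Sec. 3.2]. Two of the expressions displayed in [1, Sec. 4] have $T_kT_c$ where those definitions give $T_nT_c$.

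### 3.2 One Expression for All Orders

Each index is absent from exactly one array. This partitions the loops into three *groups*:

$$G_{Out}=\{c,r,s\},\qquad G_{Ker}=\{n,h,w\},\qquad G_{In}=\{k\}.$$

The *run* $P$ of an order is the set of loops in its longest innermost segment that lies within one group. The *lead* $x$ is its innermost loop other than $k$. For example, $\langle n,k,c,r,s,h,w\rangle$ has run $\{h,w\}$ and lead $w$. Define

$$a_j=\begin{cases}N_j& j\in P\\ T_j&\text{otherwise,}\end{cases}\qquad\quad b_j=\begin{cases}N_j& j=x\\ T_j&\text{otherwise,}\end{cases}$$

and

$$g(u,v)=\frac{u+v-1}{uv}=1-\Big(1-\frac1u\Big)\Big(1-\frac1v\Big).$$

For $u,v\ge1$, the function $g$ is positive and non-increasing in each argument. Let $M=\prod_jN_j$.

**Lemma 1.** *For every order,*

$$\boxed{\;\frac{DV}{M}=\frac{2}{a_c\,a_r\,a_s}+\frac{1}{a_n\,a_h\,a_w}+\frac{g(b_h,b_r)\,g(b_w,b_s)}{a_k}\;} \tag{4}$$

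*and the three terms are the contributions of $Out$, $Ker$, and $In$.*

*Proof.* Fix $A$. Put $U_j=N_j$ for $y_A$ and the loops inside it, and $U_j=T_j$ for the rest. Then $O_A=M/\prod_jU_j$. In both lines of Eq. 3, the factor multiplying $O_A$ is $F_A$ with $T_y$ replaced by $N_y$. This equals $F_A(U)$, because the loops inside $y_A$ do not occur in $F_A$. Hence $DV_A/M=F_A(U)/\prod_jU_j$, which for $Out$, $Ker$, and $In$ is, respectively,

$$\frac1{U_cU_rU_s},\qquad \frac1{U_nU_hU_w},\qquad \frac{g(U_h,U_r)\,g(U_w,U_s)}{U_k}.$$

The loops inside $y_A$ are those of $P\cap G_A$, and $y_A\notin G_A$. So $U_j=a_j$ for $j\in G_A$. For $A=In$ we have $y_A=x$, with at most $k$ inside it, so also $U_j=b_j$ for every sliding $j$. ∎

## 4 PRUNING THE ORDERS

Choose a sliding loop $y$, and let $G$ be either the group of $y$ or $\{k\}$. The *class* $(G,y)$ consists of the orders with run $G$ and lead $y$. There are $4\times2=8$ classes. Table 1 spells them out, with braces enclosing loops that may appear in any order. They are exactly the eight classes of [1].

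**Table 1: The eight classes**

| Lead $y$ | Run is the group of $y$ | Run is $\{k\}$ |
|---|---|---|
| $w$ | $\langle\{k,c,r,s\},\{n,h\},w\rangle$ | $\langle\{n,c,h,r,s\},w,k\rangle$ |
| $h$ | $\langle\{k,c,r,s\},\{n,w\},h\rangle$ | $\langle\{n,c,w,r,s\},h,k\rangle$ |
| $s$ | $\langle\{n,k,h,w\},\{c,r\},s\rangle$ | $\langle\{n,c,h,w,r\},s,k\rangle$ |
| $r$ | $\langle\{n,k,h,w\},\{c,s\},r\rangle$ | $\langle\{n,c,h,w,s\},r,k\rangle$ |

**Theorem 2 (Li et al. [1]).** *In the model of Sec. 3.1, orders in the same class have the same cost. For every order $p$ there is an order $p^*$ in one of the eight classes, depending only on $p$, such that $DV(p^*)\le DV(p)$ for all problem and tile sizes with $1\le T_j\le N_j$. The inequality also holds for each array separately.*

*Proof.* Eq. 4 depends on the order only through its run and lead, which gives the first claim. Let $p$ have run $P$ and lead $x$, and let $G$ be the group containing $P$. Choose a sliding loop $y$ in the group of $x$, taking $y=x$ if $x$ is sliding. Unless $G=\{k\}$, the innermost loop of $p$ is $x$, so $G$ is the group of $y$. Thus $(G,y)$ is a class; take $p^*$ in it. Passing from $p$ to $p^*$ lowers no $a_j$, because $P\subseteq G$. It lowers none of $b_h,b_r,b_w,b_s$, because either $y=x$ or all four were at their minimum values $T_j$. Each term of Eq. 4 is non-increasing in these quantities. ∎

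**Summary:** The tile sizes are unchanged in passing from $p$ to $p^*$, and the capacity constraint does not involve the order. So if $(p,T)$ is an optimal feasible configuration, then so is $(p^*,T)$. Optimizing tile sizes for one arbitrary representative of each class therefore gives the optimum over all 5040 orders. This completes the proof of the result of [1], and nothing below is needed for it.

## 5 MULTI-LEVEL TILING AND OTHER CONSEQUENCES

### 5.1 Several Levels of Tiling

In the multi-level model of [1, Sec. 5], the volume at level $l$ is the single-level expression with tile sizes $T^l$ and problem sizes $T^{l+1}$, times a factor independent of the orders. Applying Theorem 2 at each of $L$ levels increases none of these volumes. Hence $8^L$ combinations of orders suffice for any objective that is non-decreasing in the volumes. This includes the maximum bandwidth-scaled volume used in [1].

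### 5.2 Strides, Dilations, and Partial Tiles

Let the sizes be integers, with $T_j$ not necessarily dividing $N_j$. Let the input reference be $In[n,c,\sigma h+\delta r,\sigma'w+\delta's]$, with positive integer strides $\sigma,\sigma'$ and dilations $\delta,\delta'$. Li et al. remark that their method covers strides and dilations but do not give the expressions, so we define the cost by counting.

For a set $S$ of loops, an *$S$-block* is the union of all tiles having given values of the tile iterators outside $S$. Let $V_A(S)$ be the sum, over the $S$-blocks, of the number of distinct elements of $A$ that the block accesses. Define $DV_A=V_A(S_A)$, where $S_A$ consists of $y_A$ and the loops inside it. With unit strides, unit dilations, and no partial tiles, this is $O_AF_A(U)$, in agreement with Eq. 3.

Theorem 2 holds for this cost too. Adding a loop $j$ to $S$ merges blocks, so it cannot increase $V_A(S)$. If $j$ by itself is a subscript of $A$, the merged blocks access disjoint elements, and $V_A(S)$ is unchanged. We may therefore remove $y_A$ from $S_A$ unless $A=In$ and $x$ is sliding. What remains is $P\cap G_A$, together with $x$ in that exceptional case. These sets depend only on the run and lead, and they can only grow when $p$ is replaced by $p^*$.

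### 5.3 Necessity of the Eight Classes at Fixed Tile Sizes

**Proposition 3.** *In the model of Sec. 3.1, for each class there are integer problem and tile sizes, with $T_j$ dividing $N_j$, for which the orders minimizing $DV$ are exactly those in the class.*

*Proof.* Fix the class $(G,y)$, and let $y'$ be the partner of $y$. Take $T_n=T_c=4$, $T_{y'}=2$, and all other tile sizes equal to 1. Take $N_j=2T_j$ for $j\in G\cup\{y\}$ and $N_j=T_j$ otherwise. At most one $b_j$ differs from $T_j$, and $g=1$ when either argument is 1. So the product of the two $g$ factors in Eq. 4 is $g(2,2)=3/4$ if $x=y$, and 1 otherwise.

Suppose $G\ne\{k\}$. The loops with $N_j>T_j$ are then exactly those of $G$. Since Eq. 4 is strictly decreasing in each $a_j$, it is minimized exactly when $P=G$ and $x=y$.

Suppose $G=\{k\}$. Among orders with $P=\{k\}$, the first two terms are constant, and the third is $3/8$ if $x=y$ and $1/2$ otherwise. If $P\neq\{k\}$, the third term is at least $3/4$, a loss of at least $3/8$. In the first two terms only $a_y$ can change. Doubling it halves a term that is at most $1/2$, a gain of at most $1/4$. So these orders are strictly worse. ∎

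## 6 RELATED WORK

**The original proof:** The model, the eight classes, and the observation that every index is absent from exactly one array are from Li et al. [1]. So are the two underlying reasons for the theorem: absent loops belong innermost, and a sliding loop reuses at least as much input as $n$ or $c$. Eq. 4 makes both of them instances of one monotonicity.

**Loop-order pruning:** Wang and Cong [2, Theorem 3.1] give an exchange argument, as a proof sketch, for moving the loops that reuse one array innermost. They obtain three CNN orderings, corresponding to the three groups. They do not distinguish orders by their lead, which by Proposition 3 matters in the present model.

The closest qualitative statement to Lemma 1 that we know is due to Gilbert et al. [3, Sec. 4.1]. In a search space with per-tensor storage placement, they observe that the order of loops between storage points is immaterial, apart from the choice of one sliding loop. They build on the classification of loops as relevant, irrelevant, or partially relevant in ZigZag [4]. Sunstone [5] and IOOpt [6] also select loop orders by their reuse.

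**Per-operation costs:** Measuring traffic per iteration over the innermost loops is a standard device. It appears in the locality analysis of Wolf and Lam [7] and in the footprint-based model of IOOpt [6]. We use it here to put all orders into one formula.

## 7 DISCUSSION

Table 2 compares the two proofs of Theorem 2. Both start from Eq. 3.

**Table 2: Structure of the two proofs**

| | Li et al. [1] | This paper |
|---|---|---|
| Case analysis on orders | Seven innermost loops, with six subcases under $k$ | Whether the lead is sliding |
| Cost expressions | One per class | Eq. 4 |
| Lead $n$ or $c$ | A separate comparison, then an argument by analogy | $b_n$ and $b_c$ do not occur in Eq. 4 |
| The number eight | Outcome of the enumeration | Four leads times two runs |

Since the proof does not enumerate orders, it is independent of the number of spatial dimensions. In the analogous model with $d\ge1$ spatial dimensions, Eq. 4 has $d$ factors $g$. The same argument then reduces $(2d+3)!$ orders to $4d$ classes.

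Like the original theorem, our results concern modeled traffic and make no claim about the misses of a physical cache. Proposition 3 holds the tile sizes fixed. It leaves open whether fewer classes suffice once tile sizes are optimized for a given capacity.

## 8 CONCLUSION

In the model of Li et al., the traffic per operation of a tiled CNN is one monotone expression, and the loop order enters it only through a run and a lead. Extending the run to a whole group and taking a sliding lead never increases the cost. There are eight ways to do both, and they are the eight classes of the pruning theorem.

## REFERENCES

[1] R. Li, Y. Xu, A. Sukumaran-Rajam, A. Rountev, and P. Sadayappan. 2021. Analytical Characterization and Design Space Exploration for Optimization of CNNs. In *ASPLOS '21*. arXiv:2101.09808.

[2] J. Wang and J. Cong. 2021. Search for Optimal Systolic Arrays: A Comprehensive Automated Exploration Framework and Lessons Learned. arXiv:2111.14252.

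[3] M. Gilbert, T. Andrulis, V. Sze, and J. S. Emer. 2026. The Turbo-Charged Mapper: Fast and Optimal Mapping for Energy-efficient and Low-latency Accelerator Design. arXiv:2602.15172.

[4] L. Mei, P. Houshmand, V. Jain, S. Giraldo, and M. Verhelst. 2021. ZigZag: Enlarging Joint Architecture-Mapping Design Space Exploration for DNN Accelerators. *IEEE Transactions on Computers* 70, 8.

[5] M. Olyaiy, C. Ng, A. Fedorova, and M. Lis. 2023. Sunstone: A Scalable and Versatile Scheduler for Mapping Tensor Algebra on Spatial Accelerators. In *ISPASS '23*.

[6] A. Olivry, G. Iooss, N. Tollenaere, A. Rountev, P. Sadayappan, and F. Rastello. 2021. IOOpt: Automatic Derivation of I/O Complexity Bounds for Affine Programs. In *PLDI '21*.

[7] M. E. Wolf and M. S. Lam. 1991. A Data Locality Optimizing Algorithm. In *PLDI '91*.
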